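\documentclass[pra,notitlepage,onecolumn]{revtex4}

\usepackage{amsmath,amssymb}
\usepackage{theorem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\hfill$\Box$\end{trivlist}}

\def\rho{\varrho}
\def\hil{\mathcal{H}}
\def\kil{\mathcal{K}}
\def\X{\mathcal{X}}
\def\bary{\mathrm{b}}
\def\qv{\mathbf{q}}
\def\Um{\mathrm{Um}}
\def\meas{\mathrm{meas}}
\def\DU{D^{\mathrm{Um}}}
\def\DBS{D^{\max}}
\def\GLE{\mathrm{G}_P^{\mathrm{LE}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\acc}[2]{#1\vert_{#2}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Regularized barycentric R\'enyi divergences via a common majorant}
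\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mosonyi [arXiv:2609.17517] proved that on invertible inputs, every barycentric R\'enyi divergence generated by monotone quantum relative entropies and probability weights regularizes to the log-Euclidean one. For general positive semi-definite inputs he determined the smallest and the largest possible regularization. His proof evaluates the Belavkin--Staszewski relative entropy on tilted universal symmetric states.

We give a short elementary proof of this theorem in the same finite-dimensional generality, singular inputs included, and with an error term of the same order. Each of the finitely many inputs determines a typical part of a given product state. These parts are close to each other, so they have a common upper bound of trace close to one, and this bound, normalized, is our trial state. Its relative entropies are estimated by data processing from a three-point classical system. The argument makes no use of permutation symmetry or of Kubo--Ando means.
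\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $P$ be a probability distribution on a finite set $\X$. The $P$-weighted R\'enyi divergence of probability distributions $W_x$, $x\in\X$, on a finite set can be written in terms of the Kullback--Leibler divergence $D^{\mathrm{cl}}$ as
\begin{align*}
-\log\sum_i\prod_{x\in\supp P}W_x(i)^{P(x)}
=\min_{\omega}\sum_{x\in\supp P}P(x)D^{\mathrm{cl}}(\omega\|W_x),
\end{align*}
where $\omega$ runs over probability distributions. Mosonyi, Bunth and Vrana \cite{MBV} turned the right-hand side into a definition for non-commuting inputs. Given quantum relative entropies $D^{\qv}=(D^{q_x})_{x\in\X}$ and positive semi-definite (PSD) operators $W=(W_x)_{x\in\X}$ on a finite-dimensional Hilbert space $\hil$, the \emph{barycentric R\'enyi divergence} is
\begin{align}\label{eq:bary}
D_P^{\bary,\qv}(W):=\inf_{\omega}\sum_{x\in\supp P}P(x)D^{q_x}(\omega\|W_x),
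\end{align}
with $\omega$ running over the states on $\hil$. We write $D_P^{\bary,q}$ if $q_x=q$ for all $x$.

For the Umegaki relative entropy $\DU$, the infimum is $-\log\Tr\GLE(W)$, where $\GLE$ is the log-Euclidean mean, and it is additive under tensor products. Whether other choices lead to additive quantities was left open in \cite{MBV}. Mosonyi \cite{Mosonyi} answered this by studying \eqref{eq:bary} on the tensor powers $W^{\otimes n}:=(W_x^{\otimes n})_{x\in\X}$. His theorem involves the measured relative entropy $D^{\meas}$, the Belavkin--Staszewski relative entropy $\DBS$, and a variant $D^{\Um,\#_0}$ of $\DU$. All three are recalled in Section \ref{sec:relentr}.

\begin{thm}[Mosonyi]\label{thm:main}
Let $P$ be a probability distribution on a finite set $\X$, and let $D^{q_x}$, $x\in\supp P$, be monotone quantum relative entropies. Let $W=(W_x)_{x\in\X}$ be PSD operators on $\hil$, and let $S$ be the projection onto the intersection of the supports of the $W_x$, $x\in\supp P$. Then
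\begin{align}
D_P^{\bary,\Um}(W)=\lim_{n\to\infty}\frac1nD_P^{\bary,\meas}(W^{\otimes n})
&\le\liminf_{n\to\infty}\frac1nD_P^{\bary,\qv}(W^{\otimes n})\label{eq:main1}\\
&\le\limsup_{n\to\infty}\frac1nD_P^{\bary,\qv}(W^{\otimes n})
\le\lim_{n\to\infty}\frac1nD_P^{\bary,\max}(W^{\otimes n})=D_P^{\bary,\Um,\#_0}(W).\label{eq:main2}
\end{align}
The two ends of the chain are $-\log\Tr\GLE(W)$ and $-\log\Tr\GLE(\acc{W}{S})$, where $\acc{W}{S}=(\acc{W_x}{S})_x$ consists of the absolutely continuous parts with respect to $S$. Equality holds throughout if $S$ commutes with every $W_x$, $x\in\supp P$, in particular if these operators have the same support.
\end{thm}

This is \cite[Theorem I.1]{Mosonyi}, together with the explicit formulas and the equality condition of \cite[Theorem III.33]{Mosonyi}. The purpose of this paper is to give a simpler proof of it.

The difficulty lies in the upper bound, which calls for one state on $\hil^{\otimes n}$ that does well against all the $W_x^{\otimes n}$ at once. The proof in \cite{Mosonyi}, the only one we are aware of, uses states proportional to $(\omega^{\otimes n})^t\Omega_n^{1-t}$. Here $\Omega_n$ is a universal symmetric state, whose existence comes from the representation theory of tensor powers \cite{Hayashi09}. One then bounds the cost of this tilting, computes $\DBS$ on the tilted states, and sends $t$ to $0$ as $n$ grows.

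For a single input $W_x$ there is an older route, Matsumoto's asymptotic reverse test \cite[Section 5.1]{Matsumoto10}. It replaces $\omega^{\otimes n}$ by a nearby operator $\tau_x$ that is dominated by a suitable multiple of $W_x^{\otimes n}$. The obstacle to using it in \eqref{eq:bary} is that $\tau_x$ depends on $x$. Our observation is that there is no need to make the $\tau_x$ equal. The operator
\begin{align*}
T:=\omega^{\otimes n}+\sum_{x}\left|\tau_x-\omega^{\otimes n}\right|
\end{align*}
lies above each $\tau_x$, and $T-\tau_x$ has trace $o(1)$. Because this remainder is \emph{positive}, it can be prepared as a separate component of a mixture, and then it adds only $o(n)$ to any monotone relative entropy. Passing to a common majorant of two nearby states is the device of Alicki and Fannes \cite{AF,Winter16}. What we add is its application to all the $\tau_x$ together. It reduces the upper bound to Hoeffding's inequality, the Cauchy--Schwarz inequality and one use of monotonicity.

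The lower bounds are the easy part, and we obtain them from the same standard facts as \cite{Mosonyi}. No result of that paper is assumed. For completeness, we also recover its $O(\sqrt{(\log n)/n})$ error term in Corollary \ref{cor:rate}, and its non-additivity theorem in Section \ref{sec:nonadd}.

\section{Preliminaries}

Indices with $P(x)=0$ do not appear in \eqref{eq:bary}, so from now on we assume $\supp P=\X$. All Hilbert spaces are finite-dimensional, and $d:=\dim\hil$. The trace norm, the Hilbert--Schmidt norm and the operator norm are $\norm{\cdot}_1$, $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$. The support projection of a PSD operator $A$ is $A^0$. Powers and logarithms of $A$ are taken on its support and are zero on its kernel. Likewise, operators on a subspace are extended by zero to the whole space.

We use Hoeffding's inequality \cite{Hoeffding} in the following form. If $Z$ is a sum of $n$ independent random variables with values in $[-L,L]$, and $r>0$, then each of the events $Z>\mathbb{E}Z+r$ and $Z<\mathbb{E}Z-r$ has probability at most $\exp(-r^2/(2nL^2))$.

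For PSD operators $\rho,\sigma$, the \emph{absolutely continuous part} $\acc{\sigma}{\rho}$ is the largest operator $C$ with $0\le C\le\sigma$ and $C^0\le\rho^0$ \cite{Anderson,Ando}. It is needed only for singular inputs, and only through the following well-known formula.

\begin{lemma}\label{lemma:ac}
If $R:=\rho^0\le\sigma^0$, then $\acc{\sigma}{\rho}=(R\sigma^{-1}R)^{-1}$, and the support projection of this operator is $R$.
\end{lemma}
\begin{proof}
The operator $A:=(R\sigma^{-1}R)^{-1}$ has $A^0=R$, since $R\le\sigma^0$. For PSD operators with $C^0\le B^0$,
\begin{align*}
C\le B\iff\big\|B^{-1/2}C^{1/2}\big\|_\infty\le1\iff C^{1/2}B^{-1}C^{1/2}\le I.
\end{align*}
When $C^0\le R$, the last condition is the same for $B=\sigma$ and for $B=A$. Thus $C\le\sigma$ if and only if $C\le A$.
\end{proof}

\section{Regularized barycentric R\'enyi divergences}

\subsection{Quantum relative entropies}
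\label{sec:relentr}

We keep the conventions of \cite{Mosonyi}. A \emph{quantum relative entropy} assigns a value $D^q(\rho\|\sigma)\in\mathbb{R}\cup\{+\infty\}$ to PSD operators $\rho\ne0$ and $\sigma$. It is invariant under isometries, agrees with $D^{\mathrm{cl}}(p\|s)=\sum_ip_i\log(p_i/s_i)$ on diagonal pairs, is strictly positive on pairs of distinct states, and is finite exactly when $\rho^0\le\sigma^0$. It is \emph{monotone} if $D^q(\Phi(\rho)\|\Phi(\sigma))\le D^q(\rho\|\sigma)$ for every completely positive trace-preserving (CPTP) map $\Phi$.

For $\rho^0\le\sigma^0$ put
\begin{align*}
\DU(\rho\|\sigma):=\Tr\rho(\log\rho-\log\sigma),\qquad
\DBS(\rho\|\sigma):=\Tr\rho\log(\rho^{1/2}\sigma^{-1}\rho^{1/2}),\qquad
D^{\Um,\#_0}(\rho\|\sigma):=\DU(\rho\|\acc{\sigma}{\rho}),
\end{align*}
and let all three be $+\infty$ otherwise \cite{Umegaki,BS,Mosonyi}. The measured relative entropy $D^{\meas}(\rho\|\sigma)$ is the supremum of $D^{\mathrm{cl}}((\Tr M_i\rho)_i\|(\Tr M_i\sigma)_i)$ over all measurements $(M_i)_i$ with finitely many outcomes \cite{Donald}.

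We take the following standard facts from the literature. First, $D^{\meas}$, $\DU$ and $\DBS$ are monotone quantum relative entropies \cite{Lindblad,Matsumoto10}. Second,
\begin{align}\label{eq:order}
\DU\le\DBS,\qquad\text{and}\qquad D^{\meas}\le D^q\quad\text{for every monotone }D^q.
\end{align}
The former is due to Hiai and Petz \cite{HP}, and the latter is monotonicity under measurements. Third, every state $\rho$ on $\hil^{\otimes n}$ and every PSD operator $\sigma$ on $\hil$ satisfy the pinching bound \cite{HP,Hayashi02}
\begin{align}\label{eq:pinching}
\DU(\rho\|\sigma^{\otimes n})\le D^{\meas}(\rho\|\sigma^{\otimes n})+d\log(n+1).
\end{align}
(If $\hat\rho$ is the pinching of $\rho$ by the at most $(n+1)^d$ spectral projections of $\sigma^{\otimes n}$, the left-hand side is $\DU(\hat\rho\|\sigma^{\otimes n})+\DU(\rho\|\hat\rho)$. The first term is attained by a measurement, and the second is bounded using $\rho\le(n+1)^d\hat\rho$.)

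Our only upper estimate on a general $D^q$ is the next lemma. Its proof is a reverse test in the sense of \cite{Matsumoto10}, that is, a preparation of the quantum pair from a classical one.

\begin{lemma}\label{lemma:reverse}
Let $\rho$ be a state, let $\sigma,\tau$ be PSD operators, and let $a,b\in\mathbb{R}$. If $\tau\le\rho\le e^b\sigma$ and $\tau\le e^a\sigma$, then every monotone quantum relative entropy satisfies
\begin{align*}
D^q(\rho\|\sigma)\le a+(b-a)\Tr(\rho-\tau)+\log2.
\end{align*}
\end{lemma}
\begin{proof}
Both $\sigma_1:=e^{-a}\tau/2$ and $\sigma_2:=e^{-b}(\rho-\tau)/2$ lie between $0$ and $\sigma/2$, so $\sigma_3:=\sigma-\sigma_1-\sigma_2\ge0$. Let $\Phi$ be the CPTP map that measures the standard basis of $\mathbb{C}^3$ and, on outcome $i$, prepares $\sigma_i/\Tr\sigma_i$ (any state if $\sigma_i=0$). It maps the diagonal matrices
\begin{align*}
p:=(\Tr\tau,\ \Tr(\rho-\tau),\ 0),\qquad s:=(\Tr\sigma_1,\ \Tr\sigma_2,\ \Tr\sigma_3)
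\end{align*}
to $\rho$ and $\sigma$. Hence $D^q(\rho\|\sigma)\le D^{\mathrm{cl}}(p\|s)=p_1(a+\log2)+p_2(b+\log2)$, and $p_1=1-p_2$.
\end{proof}

\subsection{Barycentric R\'enyi divergences}

Let $S$ be as in Theorem \ref{thm:main}. A state on $\hil^{\otimes n}$ is supported in the $n$-th tensor power of a subspace if and only if each of its $n$ marginals is supported in that subspace. Hence the states giving a finite value in the definition of $D_P^{\bary,\qv}(W^{\otimes n})$ are exactly those with $\rho^0\le S^{\otimes n}$.

If $S=0$ we set $\GLE(W):=0$, and every quantity in Theorem \ref{thm:main} is $+\infty$. We therefore assume $S\ne0$ below, and define
\begin{align*}
H_W:=\sum_xP(x)S(\log W_x)S,\qquad\GLE(W):=Se^{H_W},\qquad\omega_W:=\frac{\GLE(W)}{\Tr\GLE(W)}.
\end{align*}
Note that $\omega_W^0=S$. The following is the Gibbs variational principle; cf.~\cite{MBV,Mosonyi}.

\begin{lemma}\label{lemma:gibbs}
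For every $n$, $D_P^{\bary,\Um}(W^{\otimes n})=-n\log\Tr\GLE(W)$, and $\omega_W^{\otimes n}$ is the only optimal state.
\end{lemma}
\begin{proof}
For a state $\rho$ with $\rho^0\le S^{\otimes n}$ and marginals $\rho_1,\dots,\rho_n$,
\begin{align*}
\sum_xP(x)\DU(\rho\|W_x^{\otimes n})
=\Tr\rho\log\rho-\sum_{k=1}^n\Tr\rho_kH_W
=\DU(\rho\|\omega_W^{\otimes n})-n\log\Tr\GLE(W).
\end{align*}
The relative entropy on the right is non-negative and vanishes only at $\rho=\omega_W^{\otimes n}$.
\end{proof}

\subsection{Regularization}

The next proposition is the core of the proof.

\begin{prop}\label{prop:majorant}
Let $\omega$ be a state with $\omega^0\le S$. There are states $\omega_n$ on $\hil^{\otimes n}$ and a constant $c$, all depending only on $\omega$ and $W$, such that
\begin{align*}
D^q(\omega_n\|W_x^{\otimes n})\le nD^{\Um,\#_0}(\omega\|W_x)+c\sqrt{n\log n}
\end{align*}
for every $n\ge2$, every $x\in\X$ and every monotone quantum relative entropy $D^q$.
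\end{prop}
\begin{proof}
Put $A_x:=\acc{W_x}{\omega}\le W_x$. By Lemma \ref{lemma:ac}, $\omega$ and the $A_x$ are positive definite operators on $\kil:=\ran\omega$, and the whole construction takes place on $\kil^{\otimes n}$. Fix $L>0$ that bounds the operator norms of their logarithms, and let
\begin{align*}
\rho:=\omega^{\otimes n},\qquad r:=L\sqrt{2n\log n},\qquad a_x:=n\DU(\omega\|A_x)+2r.
\end{align*}

\emph{Step 1: typical parts.} This step is the usual typical projection argument (see, e.g., \cite{BSS}), combined with the gentle measurement estimate \cite{Winter99}. Consider the spectral projections
\begin{align*}
\Pi:=\{\log\omega^{\otimes n}\le n\Tr\omega\log\omega+r\},\qquad
Q_x:=\{\log A_x^{\otimes n}\ge n\Tr\omega\log A_x-r\}
\end{align*}
on $\kil^{\otimes n}$, and put $\tau_x:=Q_x\rho\Pi Q_x$. As $\Pi$ commutes with $\rho$, the definitions give
\begin{align}\label{eq:dominated}
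0\le\tau_x\le e^{n\Tr\omega\log\omega+r}Q_x\le e^{a_x}A_x^{\otimes n}\le e^{a_x}W_x^{\otimes n}.
\end{align}
In the state $\rho$, each of the observables $\log\omega^{\otimes n}$ and $\log A_x^{\otimes n}$ is distributed as a sum of $n$ independent variables in $[-L,L]$. So Hoeffding's inequality gives $\Tr\rho\Pi^\perp\le1/n$ and $\Tr\rho Q_x^\perp\le1/n$. For $Y:=Q_x\rho^{1/2}\Pi$ this yields
\begin{align*}
\big\|\rho^{1/2}-Y\big\|_2\le\big\|Q_x^\perp\rho^{1/2}\big\|_2+\big\|Q_x\rho^{1/2}\Pi^\perp\big\|_2\le2/\sqrt n.
\end{align*}
Since $\tau_x=YY^*$ and $\norm{Y}_2\le\|\rho^{1/2}\|_2=1$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:close}
\norm{\rho-\tau_x}_1=\big\|\rho^{1/2}(\rho^{1/2}-Y)^*+(\rho^{1/2}-Y)Y^*\big\|_1\le4/\sqrt n.
\end{align}

\emph{Step 2: a common majorant.} Define
\begin{align*}
T:=\rho+\sum_{y\in\X}|\tau_y-\rho|,\qquad\omega_n:=\frac{T}{\Tr T}.
\end{align*}
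Then $\Tr T\ge1$, and for every $x$ we have $T\ge\rho+(\tau_x-\rho)=\tau_x$. Also $\Tr(T-\tau_x)\le4(|\X|+1)/\sqrt n$ by \eqref{eq:close}. Together with \eqref{eq:dominated}, this shows that $\tau:=\tau_x/\Tr T$ satisfies
\begin{align*}
\tau\le\omega_n,\qquad\tau\le e^{a_x}W_x^{\otimes n},\qquad\Tr(\omega_n-\tau)\le4(|\X|+1)/\sqrt n.
\end{align*}
Moreover, $\omega_n\le I_{\kil^{\otimes n}}\le e^{nL}A_x^{\otimes n}\le e^{nL}W_x^{\otimes n}$. Apply Lemma \ref{lemma:reverse} with $a=a_x$ and $b=nL$. Since $a_x\ge-2nL$, we have $b-a\le3nL$, and so
\begin{align*}
D^q(\omega_n\|W_x^{\otimes n})\le n\DU(\omega\|A_x)+2L\sqrt{2n\log n}+12(|\X|+1)L\sqrt n+\log2.
\end{align*}
This is the claim, as $\DU(\omega\|A_x)=D^{\Um,\#_0}(\omega\|W_x)$ by definition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:order}, \eqref{eq:pinching} and Lemma \ref{lemma:gibbs},
\begin{align}\label{eq:lower}
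nD_P^{\bary,\Um}(W)-d\log(n+1)\le D_P^{\bary,\meas}(W^{\otimes n})
\le\min\left\{nD_P^{\bary,\Um}(W),\,D_P^{\bary,\qv}(W^{\otimes n})\right\},
\end{align}
which proves \eqref{eq:main1}.

Next, use the states of Proposition \ref{prop:majorant} in the definition of $D_P^{\bary,\qv}(W^{\otimes n})$, let $n\to\infty$, and take the infimum over $\omega$. This gives
\begin{align}\label{eq:upper}
\limsup_{n\to\infty}\frac1nD_P^{\bary,\qv}(W^{\otimes n})\le D_P^{\bary,\Um,\#_0}(W)
\end{align}
for every choice of monotone $D^{q_x}$, in particular for $D^{q_x}=\DBS$.

To see that $\DBS$ attains this bound, let $V:=\acc{W}{S}$. By Lemma \ref{lemma:ac}, $V_x^0=S$ and $V_x^{-1}=SW_x^{-1}S$. For a state $\rho$ with $\rho^0\le S^{\otimes n}$, the definition of $\DBS$ and \eqref{eq:order} therefore give
$\DBS(\rho\|W_x^{\otimes n})=\DBS(\rho\|V_x^{\otimes n})\ge\DU(\rho\|V_x^{\otimes n})$.
By Lemma \ref{lemma:gibbs} applied to $V$,
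\begin{align}\label{eq:maxlower}
\frac1nD_P^{\bary,\max}(W^{\otimes n})\ge-\log\Tr\GLE(V)=\sum_xP(x)\DU(\omega_V\|V_x)\ge D_P^{\bary,\Um,\#_0}(W).
\end{align}
The last step holds because $\omega_V^0=S$, so that $\DU(\omega_V\|V_x)=D^{\Um,\#_0}(\omega_V\|W_x)$. Comparing \eqref{eq:maxlower} with \eqref{eq:upper} for $\DBS$, we get
\begin{align*}
\lim_{n\to\infty}\frac1nD_P^{\bary,\max}(W^{\otimes n})=D_P^{\bary,\Um,\#_0}(W)=-\log\Tr\GLE(V).
\end{align*}
With \eqref{eq:upper}, this proves \eqref{eq:main2}.

Finally, if $S$ commutes with every $W_x$, then $V_x=SW_x$ and $\log V_x=S(\log W_x)S$. Hence $\GLE(V)=\GLE(W)$, and the two ends of the chain agree.
\end{proof}

The same estimates give bounds for finite $n$.

\begin{cor}\label{cor:rate}
In the setting of Theorem \ref{thm:main}, let $S\ne0$, and take $\omega_n$ and $c$ from Proposition \ref{prop:majorant} with $\omega=\omega_V$, $V=\acc{W}{S}$. Then for every $n\ge2$,
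\begin{align*}
D_P^{\bary,\Um}(W)-\frac{d\log(n+1)}{n}
\le\frac1nD_P^{\bary,\qv}(W^{\otimes n})
\le\frac1n\sum_xP(x)D^{q_x}(\omega_n\|W_x^{\otimes n})
\le D_P^{\bary,\Um,\#_0}(W)+c\sqrt{\frac{\log n}{n}}.
\end{align*}
If $S$ commutes with every $W_x$, the one sequence $(\omega_n)_n$ is thus asymptotically optimal for all monotone $D^{\qv}$.
\end{cor}
\begin{proof}
We have seen that the last inequality in \eqref{eq:maxlower} is an equality. Now combine Proposition \ref{prop:majorant} with \eqref{eq:lower}.
\end{proof}

\begin{rem}
The states $\omega_n$ take the place of the tilted states that appear as the optimal sequence in \cite[Theorem III.33]{Mosonyi}; the latter are not studied here. If $D_P^{\bary,\qv}$ is \emph{weakly additive}, meaning that $D_P^{\bary,\qv}(W^{\otimes n})=nD_P^{\bary,\qv}(W)$ for all $W$ and $n$, then Theorem \ref{thm:main} reads $D_P^{\bary,\Um}\le D_P^{\bary,\qv}\le D_P^{\bary,\Um,\#_0}$. This is \cite[Theorem III.34]{Mosonyi}.
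\end{rem}

\subsection{Non-additivity}
\label{sec:nonadd}

The failure of additivity follows from Theorem \ref{thm:main} essentially as in \cite{Mosonyi}; see also \cite[Section VI]{MBV} for the single-copy comparison with two inputs. Call $D^q$ \emph{strict on $\hil$} if $\DU(\rho\|\sigma)<D^q(\rho\|\sigma)$ for all non-commuting PSD operators on $\hil$ with $\rho^0\le\sigma^0$. \emph{Weak subadditivity} of $D^q$ will only be used for states $\rho$, where it means $D^q(\rho^{\otimes n}\|\sigma^{\otimes n})\le nD^q(\rho\|\sigma)$ for all $n$.

\begin{prop}\label{prop:nonadd}
Let $P$ be strictly positive, let every $D^{q_x}$ be monotone, weakly subadditive and lower semi-continuous, and let every $W_x$ be positive definite. Suppose that for some $y\in\X$, $D^{q_y}$ is strict on $\hil$ and $W_y$ does not commute with $H_W=\sum_xP(x)\log W_x$. Then
\begin{align*}
\lim_{n\to\infty}\frac1nD_P^{\bary,\qv}(W^{\otimes n})<D_P^{\bary,\qv}(W),
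\end{align*}
so weak additivity fails for $D_P^{\bary,\qv}$.
\end{prop}
\begin{proof}
By Theorem \ref{thm:main}, the limit exists and equals $D_P^{\bary,\Um}(W)$. For any state $\omega$, weak subadditivity, \eqref{eq:order} and \eqref{eq:pinching} give $nD^{q_x}(\omega\|W_x)\ge n\DU(\omega\|W_x)-d\log(n+1)$ for all $n$, and hence $D^{q_x}(\omega\|W_x)\ge\DU(\omega\|W_x)$. By lower semi-continuity some state $\omega$ attains the infimum in \eqref{eq:bary}, and then
\begin{align*}
D_P^{\bary,\qv}(W)=\sum_xP(x)D^{q_x}(\omega\|W_x)\ge\sum_xP(x)\DU(\omega\|W_x)\ge D_P^{\bary,\Um}(W).
\end{align*}
If $\omega\ne\omega_W$, the second inequality is strict by Lemma \ref{lemma:gibbs}. If $\omega=\omega_W$, then $\omega$ does not commute with $W_y$, and the first inequality is strict.
\end{proof}

\begin{rem}
This contains \cite[Theorem I.2]{Mosonyi}. There, two of the relative entropies, $D^{q_{x_1}}$ and $D^{q_{x_2}}$, are strict, only scalars commute with both $W_{x_1}$ and $W_{x_2}$, and $H_W$ is not a scalar. So one of $x_1,x_2$ can serve as $y$.
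\end{rem}

\end{document}
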